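# Curvelet Representations of Objects with Lipschitz Edges: The Critical Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Candès and Donoho proved that keeping the $n$ largest curvelet coefficients of an object which is $C^2$ away from a $C^2$ edge leaves a squared error $O(n^{-2}(\log n)^3)$. This paper determines, up to logarithms, how much regularity a Lipschitz edge needs for such sparsity.

For the same frame, and for intensities which are only in $H^2$, the same bound holds for Lipschitz edges in the Besov space $B^2_{2/3,\infty}$. It improves to $O(n^{-2}(\log n)^2)$ uniformly over all convex bodies, and to $O(n^{-2})$ for Lipschitz edges in $B^2_{2/3,2/3}$. Conversely, for a single Lipschitz graph carrying a nonvanishing jump, the coefficients decay like $n^{-3/2}$ up to logarithms only if the $B^2_{2/3,\infty}$ condition holds up to logarithms.

No other frame lowers the exponent $2/3$. For Lipschitz edges in $B^2_{r,\infty}$, $0<r\le 2/3$, the best decay exponent that any frame achieves for the energy outside its $n$ largest coefficients is exactly $(2+r)/(2-r)$.

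**Keywords.** Curvelets, edges, convex sets, Besov spaces, thresholding, inverse theorems, Radon transform.

## 1 Introduction

### 1.1 The Problem of Rough Edges

Let $f$ be $C^2$ apart from a jump along a $C^2$ curve, a hypothesis we understand to include bounds on the length and curvature of the curve. Let $|\theta|_{(n)}$ be the $n$-th largest curvelet coefficient of $f$, and let $f_n$ be the sum of the $n$ largest terms of its curvelet series. The main result of [3] is

$$|\theta|_{(n)}\le C\,n^{-3/2}(\log n)^{3/2},\qquad \|f-f_n\|_{L_2}^2\le C\,n^{-2}(\log n)^3. \tag{1.1}$$

The exponent in $n^{-2}$ is optimal, even for adaptive methods of polynomial search depth [6].

The proof of (1.1) uses the fact that every piece of the edge of length $2^{-j/2}$ is straight to within $O(2^{-j})$. Many simple shapes lack this property. The boundary of a convex set, for example, may have a dense set of corners. We therefore ask two questions. For which edges does a bound like (1.1) hold? Where it fails, can another fixed frame restore it?

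### 1.2 Objects with Lipschitz Edges

Fix $A\ge2$ and write $z=(x,y)$. An *edge* is a function $E:\mathbb R\to\mathbb R$ which has Lipschitz constant at most $A$ and vanishes outside $[-A,A]$. We put $B_E=\{y<E(x)\}$. An *intensity* is a real function $g$ supported in $|z|\le A$ with

$$\|\hat g\|_{L_2(|\xi|\ge R)}\le A(1+R)^{-2},\qquad R\ge0. \tag{1.2}$$

This is a bound in $B^2_{2,\infty}$, which is weaker than a bound in $H^2$ or $C^2$.

**Definition 1.1** *An object is a sum $f=\sum_i (g_i1_{B_{E_i}})\circ O_i$ of at most $A$ terms, where the $g_i$ are intensities, the $E_i$ are edges and the $O_i$ are rigid motions.*

An intensity is itself an object, being the sum of its restrictions to two half-planes. With $\Delta^3_t$ the third forward difference of step $t$, we measure roughness by

$$d_m(E)=\int\big|4^m\Delta^3_{2^{-m}}E(x)\big|^{2/3}dx,\qquad D_M(E)=1+\sum_{0\le m\le M}d_m(E), \tag{1.3}$$

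and set $D_M(f)=\max_iD_M(E_i)$. The sequence $d_m$ is bounded for $E\in B^2_{2/3,\infty}$ and summable for $E\in B^2_{2/3,2/3}$.

### 1.3 Sparsity and Nonlinear Approximation

The next three statements concern the tight frame of [3]. Constants depend only on the frame and on $A$, unless we say otherwise.

**Theorem 1.2** *For every object $f$ and every $n\ge2$, with $D=D_{4\log_2n}(f)$,*

$$|\theta|_{(n)}\le C\,n^{-3/2}D^{3/2},\qquad \|f-f_n\|^2_{L_2}\le C\,n^{-2}D^3 .$$

**Corollary 1.3**

*(a) If the edges of an object obey $\sup_m d_m\le A$, then (1.1) holds.*

*(b) Let $f=g_0+g_11_B$, where $g_0,g_1$ are intensities and $B$ is enclosed by a Jordan curve of total curvature at most $\kappa$. Then*

$$|\theta|_{(n)}\le C_\kappa\, n^{-3/2}\log n,\qquad \|f-f_n\|^2_{L_2}\le C_\kappa\, n^{-2}(\log n)^2 .$$

*In particular, one constant serves for all convex bodies.*

*(c) If the edges of an object obey $\sum_m d_m\le A$, then $|\theta|_{(n)}\le Cn^{-3/2}$ and $\|f-f_n\|^2_{L_2}\le Cn^{-2}$.*

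### 1.4 Optimality

The coefficients in turn control the quantity (1.3).

**Theorem 1.4** *Let $f=g_0+g_11_{B_E}$, where $g_0,g_1$ are intensities, $E$ is an edge, and $|g_1(x,E(x))|\ge1/A$ for all $x\in\operatorname{supp}E$. Then for every integer $M\ge1$,*

$$D_M(E)\le C\Big(M+\sum_{n\le2^{8M}}|\theta|_{(n)}^{2/3}\Big).$$

For such $f$, Theorems 1.2 and 1.4 give a characterization:

$$|\theta|_{(n)}=O\big(n^{-3/2}(\log n)^a\big)\text{ for some }a\quad\Longleftrightarrow\quad d_m(E)=O(m^b)\text{ for some }b .$$

We now allow an arbitrary frame $(\phi_i)$ of $L_2(\mathbb R^2)$. Let $t_n(f)$ be the sum of the numbers $|\langle f,\phi_i\rangle|^2$ with the $n$ largest omitted. For a Parseval frame $\|f-f_n\|^2_{L_2}\le t_n(f)$, with equality for an orthobasis. Let $\mathcal F_r(A)$ be the class of objects whose edges obey the $B^2_{r,\infty}$ bound

$$\int|t^{-2}\Delta_t^3E(x)|^r\,dx\le A,\qquad 0<t\le1 .$$

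**Theorem 1.5** *Let $0<r\le2/3$ and $s=(2+r)/(2-r)$.*

*(a) There is a Parseval frame with $\sup_{\mathcal F_r(A)}t_n(f)\le C_r\,n^{-s}(\log n)^{s+1}$ for $n\ge2$.*

*(b) If $A\ge A_0(r)$, every frame obeys $\limsup_{n\to\infty}n^s\sup_{\mathcal F_r(A)}t_n(f)>0$.*

### 1.5 Significance

The class in Corollary 1.3(a) is much larger than the $C^2$ model. It contains edges which carry, for every $m$, about $2^{m/3}$ disjoint smooth teeth of width and height $2^{-m}$. Such edges are not $C^1$ and have infinite total curvature.

A central message of [3] is that a fixed frame can compete with methods which track the edge. Theorem 1.5 shows where this stops being true. For $r>1/3$, free-knot splines with $n$ pieces approximate a ball of $B^2_{r,\infty}$ in $L_1$ at the rate $n^{-2}$ [5], and the $L_1$ error of an edge is the squared $L_2$ error of the binary image. The coefficient tails of a fixed frame can match this exponent only when $r\ge2/3$.

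### 1.6 Relation to Other Work

The bound (1.1) has been extended to shearlets [10, 13], to parabolic molecules [9], and to piecewise $C^2$ edges with finitely many corners [14]. Kutyniok and Lim [15, Corollary 4.4] lowered the squared error on the $C^2$ model to $n^{-2}(\log n)^2$, using compactly supported shearlets. This is the smallest published logarithm we know of. Corollary 1.3(b) attains it in a tight frame, with no $C^2$ assumption on the edge or the intensities.

Grohs, Keiper, Kutyniok and Schäfer [8] treated $C^s$ objects, $1<s\le2$, obtaining the rate $n^{-s}$ up to logarithms. Their $\alpha$-curvelets are the frames of Theorem 1.5(a). Limitations of these systems are studied in [16]. We know of no earlier converse like Theorem 1.4, and of no earlier form of Theorem 1.5 for $r<2/3$.

Several tools are borrowed. Edge fragments and the use of the Radon transform come from [3]. Multiscale flatness numbers and stopping times go back to Dorronsoro [7], Jones [11], and David and Semmes [4]. Section 6 adapts Bony's paraproduct [2]. Section 8 uses random sums of bumps, in the tradition of the hypercube arguments of Kashin [12] and Donoho [6].

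## 2 Tight Frames of Curvelets

### 2.1 Scaling

Since Theorem 1.5 needs other aspect ratios, we fix $s\in(1,2]$ and put

$$\alpha=1/s,\qquad p=2/(s+1),\qquad \lambda_j=2^{(1+\alpha)j/2}.$$

Then $2/3\le p<1$, $sp=2-p$ and $\lambda_j^p=2^{\alpha j}$.

An *$\alpha$-curvelet frame* is a real Parseval frame indexed by $\mu=(J,k)$, where $J=(j,\ell)$ is a scale/angle pair with $j\ge0$, of the form

$$\gamma_\mu(z)=\lambda_j\,a_\mu(U_Jz-k),\qquad U_Jz=(2^je_J\cdot z,\ 2^{\alpha j}e_J^\perp\cdot z).$$

We require two properties, for some constants $C_0$ and $j_0$.

- **(F1)** At scale $j$, each arc of length $2^{-(1-\alpha)j}$ contains at most $C_0$ of the unit vectors $e_J$. For each $J$, each unit square contains at most $C_0$ of the points $k$.
- **(F2)** The profiles $a_\mu$ form a bounded subset of the Schwartz class. Each $\hat a_\mu$ is supported in $|\xi|\le C_0$, and also in $|\xi_1|\ge1/C_0$ when $j\ge j_0$.

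The frame of [3] has these properties with $\alpha=1/2$, and the frames of [8, Section 3] have them for every $\alpha$ considered here. The properties are preserved by rigid motions. We write $\theta(f)=(\langle f,\gamma_\mu\rangle)_\mu$, let $\mathcal M_j$ be the set of indices at scale $j$, and put

$$\|\theta\|_{w\ell_p}^p=\sup_{\epsilon>0}\epsilon^p\,\#\{\mu:|\theta_\mu|>\epsilon\}.$$

### 2.2 The General Statement

From now on the exponent $-2$ in (1.2) is replaced by $-s$, and

$$d_m(E)=\int|2^{sm}\Delta^3_{2^{-m}}E|^p\,dx .$$

Constants may depend on $s$, and we enlarge $A$ when convenient. Theorems 1.2 and 1.4 are the case $s=2$ of the following result.

**Theorem 2.1** *Consider an $\alpha$-curvelet frame.*

*(a) For every object and every $n\ge2$, with $D=D_{4\log_2n}(f)$, we have $|\theta|_{(n)}\le C(D/n)^{1/p}$ and $t_n(f)\le Cn^{-s}D^{s+1}$.*

*(b) Under the hypotheses of Theorem 1.4, $D_M(E)\le C\big(M+\sum_{n\le2^{8M}}|\theta|_{(n)}^p\big)$.*

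### 2.3 Spatial Localization

If $v$ is supported in $Z$, then Cauchy–Schwarz and (F2) give, for every $N$,

$$|\langle v,\gamma_\mu\rangle|\le C_N\|v\|_{L_2}\,(1+\operatorname{dist}(k,U_JZ))^{-N}. \tag{2.1}$$

Let $Z$ be a fixed large disc. Call $\mu\in\mathcal M_j$ *near* if $\operatorname{dist}(k,U_JZ)\le2^{\alpha j}$, and *far* otherwise. By (F1) and (2.1),

$$\#\{\text{near }\mu\in\mathcal M_j\}\le C4^j,\qquad \sum_{\text{far }\mu\in\mathcal M_j}|\langle v,\gamma_\mu\rangle|^p\le C2^{-j}\|v\|_{L_2}^p. \tag{2.2}$$

## 3 Why the Exponent 2/3?

This section is heuristic and is not used in the proofs. Take $s=2$, and add to a straight edge a bump of width $w=2^{-m}$ and height $h\le w$. At a scale with $\max(h,w^2)\le2^{-j}\le w$, the bump excites about $2^{-j/2}/w$ curvelets, with coefficients of size about $2^{3j/4}hw$. Thus

$$\text{number}\times\text{size}^{2/3}\approx h^{2/3}w^{-1/3}=w\,(h/w^2)^{2/3}.$$

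This does not depend on $j$, and it is the contribution of the bump to $d_m$. The sizes vary geometrically with $j$, so each bump should be paid for only once in weak $\ell_{2/3}$.

The difficulty is that bumps sit on other bumps. We will therefore cut the edge, at each scale, into pieces of unequal length which are straight at that scale.

## 4 Architecture of the Proof

### 4.1 Two Estimates

Put $u_E=1_{B_E}-1_{\{y<0\}}$. This function is bounded and supported in a fixed disc. Sections 5 and 6 prove the next two results.

**Theorem 4.1** *For every edge $E$ and integer $M\ge1$, we can write $\theta(u_E)=\theta'+\theta''$ with*

$$\|\theta'\|^p_{w\ell_p}\le C\,D_{2M}(E),\qquad \|\theta''\|_{\ell_2}^2\le C\,2^{-M}. \tag{4.1}$$

**Theorem 4.2** *For each intensity $g$ there is a matrix $T$, of norm at most $C$ on $\ell_p$, $w\ell_p$ and $\ell_2$, with $T_{\mu\mu'}=0$ for $|j-j'|>C$, such that*

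$$\|\theta(gu)-T\theta(u)\|_{w\ell_p}\le C\|u\|_{L_\infty}$$

*for all bounded $u$ supported in a fixed disc.*

### 4.2 Proof of Theorem 2.1(a)

Let $E_0$ be a fixed smooth, compactly supported function equal to $-2A$ on $[-A,A]$. Then $g1_{B_E}=g\,(u_E-u_{E_0})$, and $D_M(E_0)\le C$ for all $M$. Apply Theorems 4.1 and 4.2 to each term of $f$. We obtain a splitting of $\theta(f)$ obeying (4.1), with $D_{2M}(f)$ on the right.

Take $M=\lfloor2\log_2n\rfloor$. Since $1/p\le3/2$ and $2/p=s+1$,

$$|\theta|_{(n)}\le|\theta'|_{(\lceil n/2\rceil)}+|\theta''|_{(\lceil n/2\rceil)}\le C(D/n)^{1/p}+Cn^{-3/2}\le C(D/n)^{1/p},$$

$$t_n(f)\le2\sum_{i>n}|\theta'|_{(i)}^2+2\|\theta''\|^2_{\ell_2}\le Cn^{-s}D^{s+1}.\qquad∎$$

### 4.3 Proof of Corollary 1.3

Parts (a) and (c) are immediate. For (b), suppose first that $E$ is an edge and $E''$ is a measure of total variation at most $C$. Then $4^m\Delta^3_{2^{-m}}E=\psi_m*E''$, where $\psi_m=2^m\psi(2^m\cdot)$ and $\psi=\Delta_1^3x_+$.

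The kernel $\psi$ is Lipschitz, compactly supported and of mean zero. For such kernels the operator $\nu\mapsto(\sum_m|\psi_m*\nu|^2)^{1/2}$ is of weak type $(1,1)$, by the vector-valued Calderón–Zygmund theorem [17, Chapter II, §5]. The bound extends to measures by mollification and Fatou's lemma. So the square function $\mathcal G$ of $E''$ is bounded in weak $L_1$. It is also supported in a fixed interval, whence $\int\mathcal G^{2/3}\le C$. Hölder's inequality in $m$ gives

$$D_M(E)\le1+(M+1)^{2/3}\int\mathcal G^{2/3}\le CM^{2/3}. \tag{4.2}$$

It remains to express $1_B$ through such edges. Orient $\partial B$ positively. At each corner, let the tangent rotate continuously while the point stays fixed. Cut the curve into $N\le4\kappa/\pi+1$ consecutive arcs, possibly reduced to points, each of total turning at most $\pi/4$.

Let $\mathcal L_i$ be the oriented tangent line at the start of arc $i$, with $\mathcal L_{N+1}=\mathcal L_1$. Let $\Gamma_i$ consist of the incoming half of $\mathcal L_i$, then arc $i$, then the outgoing half of $\mathcal L_{i+1}$. This curve is a graph over $\mathcal L_i$, with slope at most $1$ and variation of the slope at most $\pi/2$.

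As oriented curves, $\sum_i(\Gamma_i-\mathcal L_i)=\partial B$. If $B_i$ and $B_i'$ are the regions to the left of $\Gamma_i$ and $\mathcal L_i$, Green's formula shows that

$$1_B-\sum_i(1_{B_i}-1_{B_i'})$$

has zero gradient. It is therefore a constant, of size at most $N+1$. On the disc $|z|\le A$, each $B_i$ and $B_i'$ agrees with a rotated region $B_E$, where $E''$ has total variation at most $C$. So $f$ is an object whose edges obey (4.2), and Theorem 1.2 applies. ∎

## 5 Curvelet Analysis of Rough Edges

### 5.1 Local Approximation

Let $\mathcal I_m$, $m\ge0$, be the dyadic intervals of length $2^{-m}$. For $I\in\mathcal I_m$ with center $x_I$, put $I^*=[x_I-4|I|,x_I+4|I|]$. Let $L_I$ be the best uniform affine approximation to $E$ on $I^*$. Let $P_I$ be the best uniform quadratic approximation there if $m\ge1$, and put $P_I=0$ if $m=0$. Define

$$h_I=\sup_{I^*}|E-P_I|,\qquad H_I=\sup_{I^*}|E-L_I|+|I|^s .$$

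Then $h_I\le CH_I\le C|I|$. If $K^*\subset I^*$, then $h_K\le h_I$ and $H_K\le H_I$.

For a dyadic child $K'$ of $K$, Markov's inequality gives $|P_{K'}''-P_K''|\le Ch_K|K|^{-2}$. Also $\sup_{I^*}|E-L_I|\le h_I+C|P_I''||I|^2$. Summing over the dyadic ancestors $K\supseteq I$ of length at most one, and using $s\le2$, we get

$$|P_I''|\le C\sum_{K\supseteq I}\frac{h_K}{|K|^2},\qquad \frac{H_I}{|I|^s}\le1+C\sum_{K\supseteq I}\frac{h_K}{|K|^s}. \tag{5.1}$$

Set

$$S_M(E)=1+\sum_{m\le M}\sum_{I\in\mathcal I_m}h_I^p|I|^{p-1}.$$

The Appendix proves the following comparison.

**Lemma 5.1** *For integers $M\ge1$, $\ D_M(E)\le C\,S_M(E)\le C'D_{2M}(E)$.*

### 5.2 Edge Fragments

A *fragment over $I$* is a pair $(\phi,P)$. Here $\phi$ is supported in $I^*$ and obeys $|\phi^{(i)}|\le C_i|I|^{-i}$ for all $i$, while $P$ is a quadratic with $|P-L_I|\le CH_I$ on $I^*$. The constants are fixed, and large enough to cover the fragments in Section 5.4. By Markov's inequality, $|P'|\le C$ and $|P''|\le C/|I|$ on $I^*$.

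We may thus fix $\delta_0>0$ so that $|e_J\cdot(1,P')|\ge1/2$ on $I^*$ for all such $P$ whenever $|e_J\cdot(0,1)|\le\delta_0$. We call these indices $\mu$ *transverse*. We then fix a sufficiently large $j_1>j_0$.

Call $I$ *flat at scale $j$* if $H_I\le2^{-j}$. This forces $|I|\le2^{-\alpha j}$. Let $\mathcal M_{j,I}$ be all of $\mathcal M_j$ if $I$ is flat at scale $j$, and the transverse part of $\mathcal M_j$ otherwise. Finally put

$$\Omega_I(\mu)=(1+R)^{-10}(1+|\zeta|)^{-10},$$

where $R=2^j|I|\,|e_J\cdot(1,L_I')|$ and $\zeta=U_J(x_I,L_I(x_I))-k$.

**Lemma 5.2** *Let $j\ge j_1$. For $\mu\in\mathcal M_{j,I}$ and every fragment over $I$,*

$$\Big|\int\phi(x)\gamma_\mu(x,P(x))\,dx\Big|\le C\lambda_j|I|\,\Omega_I(\mu). \tag{5.2}$$

*The same holds if the $a_\mu$ are replaced by other profiles obeying (F2). Moreover, for $q\ge1/3$,*

$$\sum_{\mu\in\mathcal M_{j,I}}\Omega_I(\mu)^q\le C\,2^{-\alpha j}/|I|. \tag{5.3}$$

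*Proof.* Write $w=|I|$, $x=x_I+wt$ with $|t|\le4$, and $c(t)=U_J(x,P(x))-k$. The integral in (5.2) equals $\lambda_jw\int\phi(x_I+wt)\,a_\mu(c(t))\,dt$. We claim that

$$|c-\zeta|+|c'|+|c''|\le C(1+R),\qquad |\xi\cdot c'|\ge R/C-C\quad(\xi\in\operatorname{supp}\hat a_\mu).$$

If $I$ is flat, then $c(t)=\zeta+t\,wU_J(1,L_I')$ up to a quadratic with bounded coefficients, and $wU_J(1,L_I')=(\pm R,O(1))$. If $\mu$ is transverse, then $R\asymp2^jw$, and $c-\zeta$, $c'$, $c''$ are $O(2^jw)$. In that case the first component of $c'$ has modulus at least $2^jw/2$, and the second is $O(2^{\alpha j}w)$. Since $|\xi_1|\ge1/C_0$ and $j\ge j_1$, the claim holds in both cases.

By the first inequality, the $t$-integral is at most $C(1+R)^{20}(1+|\zeta|)^{-20}$. Next, express $a_\mu$ by Fourier inversion and, for large $R$, integrate by parts in $t$ against the quadratic phase $\xi\cdot c(t)$. This bounds the same integral by $C(1+R)^{-40}$. The geometric mean of the two bounds gives (5.2).

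In (5.3), the sum over $k$ is bounded because $10q>2$. If $I$ is flat, (F1) bounds the sum over directions by

$$C\sum_{i\ge0}(1+i2^{\alpha j}w)^{-3}\le C2^{-\alpha j}/w.$$

Otherwise that sum is at most $C2^{(1-\alpha)j}(1+2^jw)^{-1}\le C2^{-\alpha j}/w$. ∎

### 5.3 Adding Sparse Sequences

Say that a sequence $v$ has *height* $\epsilon$ and *mass* $\mathsf m$ if $\sum_\mu|v_\mu|^q\le C\,\mathsf m\,\epsilon^{q-p}$ for both $q=p/2$ and $q=1$.

**Lemma 5.3** *Consider a family of such sequences. Suppose that, for every $t>0$, the members with height in $(t,2t]$ have total mass at most $S$. Then the sum $v$ of the family obeys $\|v\|^p_{w\ell_p}\le CS$.*

*Proof.* Fix $t>0$. Let $v^+$ be the sum of the members of height above $t$, and $v^-$ the sum of the others. The $q$-triangle inequality and a geometric series give

$$\sum_\mu|v^+_\mu|^{p/2}\le CSt^{-p/2},\qquad \sum_\mu|v_\mu^-|\le CSt^{1-p}.$$

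So each of $v^\pm$ exceeds $t/2$ in modulus at no more than $CSt^{-p}$ indices. ∎

### 5.4 Proof of Theorem 4.1

**Truncation.** For each $m$, let $(\varphi_I)_{I\in\mathcal I_m}$ be a smooth nonnegative partition of unity, obtained by dilating and translating one function, with $\varphi_I$ supported in $|x-x_I|\le|I|$. Let $\chi$ be a fixed smooth cutoff equal to one on $[-A,A]$. Define

$$F(x,y)=\chi(x)\sum_{I\in\mathcal I_M}\varphi_I(x)\big(1_{\{y<P_I(x)\}}-1_{\{y<0\}}\big).$$

Since $h_I\le C2^{-M}$ on $\mathcal I_M$, we have $\|u_E-F\|_{L_2}^2\le C2^{-M}$.

Choose $c>0$ so that every $I\in\mathcal I_M$ is flat at scale $j$ whenever $2^j\le c2^M$. The coefficients of $u_E$ with $j<j_1$ are bounded in $\ell_p$ by (2.2), and we put them in $\theta'$. The estimate $\|u_E(\cdot+z)-u_E\|^2_{L_2}\le C|z|$ implies $\int_{|\xi|>R}|\hat u_E|^2\le C/R$. Hence the coefficients with $j\ge j_1$ and $2^j>c2^M$ have energy at most $C2^{-M}$, and we put them in $\theta''$.

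At the remaining scales we put the coefficients of $u_E-F$ in $\theta''$. By Lemma 5.1, it now suffices to prove that $\|\theta(F)\|^p_{w\ell_p}\le CS_M$ on these scales.

**Telescoping.** A *link* is a pair $(I,I')\in\mathcal I_m\times\mathcal I_{m+1}$, with $m<M$, for which $\phi_{II'}=\chi\varphi_I\varphi_{I'}$ is not identically zero. For a link, $I'^*\subset I^*$. Each interval belongs to boundedly many links. For any functions $G_I$,

$$\sum_{\text{links}}\phi_{II'}(G_{I'}-G_I)=\chi\sum_{I\in\mathcal I_M}\varphi_IG_I-\chi\sum_{I\in\mathcal I_0}\varphi_IG_I. \tag{5.4}$$

Define the *difference terms*

$$X_{II'}(\mu)=\int\phi_{II'}(x)\int_{P_I(x)}^{P_{I'}(x)}\gamma_\mu(x,y)\,dy\,dx .$$

If $\mu$ is transverse, apply (5.4) with $G_I(x)=\int_0^{P_I(x)}\gamma_\mu(x,y)\,dy$. This shows that $\langle F,\gamma_\mu\rangle$ is the sum of $X_{II'}(\mu)$ over all links.

If $\mu$ is not transverse, the vector $v=2^{-j}U_J(0,1)$ obeys $|v\cdot\xi|\ge c$ on $\operatorname{supp}\hat a_\mu$, because $j\ge j_1$. Dividing $\hat a_\mu$ by $iv\cdot\xi$ gives profiles $\tilde a_\mu$ obeying (F2), such that

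$$\Psi_\mu(z)=2^{-j}\lambda_j\tilde a_\mu(U_Jz-k)\quad\text{satisfies}\quad\partial_y\Psi_\mu=\gamma_\mu .$$

Apply (5.4) with $G_I(x)=\Psi_\mu(x,P_I(x))$ if $I$ is flat at scale $j$, and $G_I=0$ otherwise. No interval of $\mathcal I_0$ is flat, every interval of $\mathcal I_M$ is flat, and flatness passes from $I$ to $I'$ along a link. Therefore

$$\langle F,\gamma_\mu\rangle=\sum_{I\text{ flat}}X_{II'}(\mu)+\sum_{\substack{I\text{ not flat}\\ I'\text{ flat}}}Y_{II'}(\mu)-\int\chi(x)\Psi_\mu(x,0)\,dx,$$

where the sums run over links and the *stopping terms* are

$$Y_{II'}(\mu)=\int\phi_{II'}(x)\Psi_\mu(x,P_{I'}(x))\,dx .$$

The integral of $\chi\Psi_\mu(\cdot,0)$ is the sum of the stopping terms of the edge $E=0$, so it needs no separate estimate. In both cases, $X_{II'}(\mu)$ occurs only for $\mu\in\mathcal M_{j,I}$.

**Difference terms.** With $P_t=P_I+t(P_{I'}-P_I)$,

$$X_{II'}(\mu)=\int_0^1\!\!\int\phi_{II'}\,(P_{I'}-P_I)\,\gamma_\mu(x,P_t(x))\,dx\,dt .$$

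We have $|P_{I'}-P_I|\le2h_I$ on $I'^*$, hence $|P_{I'}-P_I|\le Ch_I$ on $I^*$. If $h_I=0$ the term vanishes. Otherwise $(\phi_{II'}(P_{I'}-P_I)/h_I,\ P_t)$ is a fragment over $I$, and (5.2) gives

$$|X_{II'}(\mu)|\le C\lambda_jh_I|I|\,\Omega_I(\mu).$$

By (5.3) and $\lambda_j^p=2^{\alpha j}$, the restriction of $X_{II'}$ to $\mathcal M_{j,I}$ has height $\lambda_jh_I|I|$ and mass $h_I^p|I|^{p-1}$. For a given link, boundedly many $j$ give a height in $(t,2t]$. Lemma 5.3 thus applies to the difference terms, with $S=CS_M$.

**Stopping terms.** Apply Lemma 5.2 over $I'$, with the profiles $\tilde a_\mu$. A stopping term at scale $j$ has height $2^{-(1-\alpha)j/2}|I'|$ and mass $2^{-jp}|I'|^{p-1}$. Since $I$ is not flat, $2^{-j}<H_I$. By (5.1) and $sp=2-p$, the mass is at most

$$C|I'|\Big(\frac{H_I}{|I|^s}\Big)^p\le C\int_{I'}W,\qquad W=1_{[-C,C]}+\sum_{m\le M}\sum_{K\in\mathcal I_m}\Big(\frac{h_K}{|K|^s}\Big)^p1_{K^*}.$$

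Note that $\int W\le CS_M$.

We claim that the intervals $I'$ of the stopping terms with height in $(t,2t]$ have bounded overlap, counted with multiplicity. Suppose that $(j,I,I')$ and $(\tilde\jmath,K,K')$ are two such terms, with $K'\subset I'$ and $|K'|\le|I'|/8$. Comparing heights gives $\tilde\jmath<j$. Also $K^*\subset I'^*$, so

$$H_K\le H_{I'}\le2^{-j}<2^{-\tilde\jmath}.$$

This is impossible, since $K$ is not flat at scale $\tilde\jmath$. Hence the intervals $I'$ containing a given point have lengths within a factor of $4$ of each other. Each length allows boundedly many $j$, and each $I'$ lies in boundedly many links. This proves the claim.

The stopping terms with height in $(t,2t]$ therefore have total mass at most $C\int W\le CS_M$. Lemma 5.3 completes the proof. ∎

## 6 Curvelet Analysis of Intensities

We prove Theorem 4.2. Since $s>1$, we have $\|\hat g\|_{L_1}\le C$. For $j\ge j_0$, let $g^j$ be the part of $g$ with frequencies $|\xi|\le2^j/(2C_0)$. Put $g^j=0$ for $j<j_0$. Define

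$$T_{\mu\mu'}=\int g^j\gamma_\mu\gamma_{\mu'},\qquad\mu\in\mathcal M_j .$$

By Parseval's relation, $(T\theta(u))_\mu=\langle g^ju,\gamma_\mu\rangle$. Frequency supports show that $T_{\mu\mu'}=0$ unless $|j-j'|\le C$. Each block $(j,j')$ has $\ell_2$ operator norm at most $\|g^j\|_{L_\infty}\le C$. So $T$ is bounded on $\ell_2$.

**The remainder.** Let $\|u\|_{L_\infty}=1$. Then $\|(g-g^j)u\|_{L_2}\le C2^{-sj}$. The far entries of $\theta(gu)-T\theta(u)$ are bounded in $\ell_p$ by (2.2). The number of near entries exceeding $\epsilon$ is at most

$$C\sum_j\min(4^j,4^{-sj}\epsilon^{-2})\le C\epsilon^{-p}.$$

**The columns of $T$.** Choose $q<p$ and $\eta>0$ with $(1+\eta)(2/q-1)=s+1/4$. We show that the columns of $T$ are bounded in $\ell_q$. Fix $\mu'=(J',k')$ and $j\ge j_0$ with $|j-j'|\le C$.

Split $g^j=\sum_Rg_{(R)}$ over dyadic $R$ with $1\le R\le C2^{(1-\alpha)j}$. Here $g_{(1)}$ carries the frequencies $|\xi|\le2^{\alpha j}$, and $g_{(R)}$, $R\ge2$, those with $R/2<2^{-\alpha j}|\xi|\le R$. If $\int g_{(R)}\gamma_\mu\gamma_{\mu'}\ne0$, frequency supports force

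$$|e_J\cdot e_{J'}^\perp|\le CR\,2^{-(1-\alpha)j}. \tag{6.1}$$

At most $CR$ directions at scale $j$ obey (6.1).

Cut the plane into tiles $Z_\nu=U_{J'}^{-1}(k'+\nu+[0,1)^2)$, $\nu\in\mathbb Z^2$, and put $v_\nu=g_{(R)}\gamma_{\mu'}1_{Z_\nu}$. By Bernstein's inequality in one variable, the integral of $|g_{(R)}|^2$ along any line is at most $CR2^{\alpha j}\|g_{(R)}\|_{L_2}^2$. A tile has width $2^{-j'}$. So for $R\ge2$,

$$\lambda_{j'}^2\int_{Z_\nu}|g_{(R)}|^2\le C2^{\alpha j}(R2^{\alpha j})^{1-2s}=C4^{-(1-\alpha)j}R^{1-2s}\le CR^{-1-2s}.$$

For $R=1$ the last bound follows from $\|g_{(1)}\|_{L_\infty}\le C$. Consequently

$$\|v_\nu\|_{L_2}\le C_N(1+|\nu|)^{-N}R^{-s-1/2}.$$

Under (6.1), $U_JZ_\nu$ lies in a rectangle of sides $CR$ and $C$. So for $b\ge1$, at most $CR^2b^2$ indices obey both (6.1) and $\operatorname{dist}(k,U_JZ_\nu)\le b$. Use Hölder's and Bessel's inequalities for distances up to $R^\eta$, and (2.1) for larger distances. Summing over the indices in (6.1), we find

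$$\Big(\sum_\mu|\langle v_\nu,\gamma_\mu\rangle|^q\Big)^{1/q}\le CR^{(1+\eta)(2/q-1)}\|v_\nu\|_{L_2}\le C_N(1+|\nu|)^{-N}R^{-1/4}.$$

The $q$-th powers are summable over $\nu$, $R$ and the boundedly many $j$. Hence $T$ is bounded on $\ell_q$ and on $\ell_p$. Marcinkiewicz interpolation between $\ell_q$ and $\ell_2$ gives the bound on $w\ell_p$. ∎

## 7 From the Coefficients Back to the Edge

### 7.1 The Radon Transform of an Edge

For $0\le\sigma\le\sigma_0$, with $\sigma_0=\sigma_0(A)$ small, define

$$\mathcal R_\sigma v(t)=\int v(t-\sigma y,y)\,dy,\qquad\text{so that}\qquad\widehat{\mathcal R_\sigma v}(\omega)=\hat v(\omega,\sigma\omega).$$

Each line of integration crosses the graph of $E$ once. Hence $G_\sigma=\mathcal R_\sigma u_E$ is the same curve in sheared coordinates:

$$G_\sigma(x+\sigma E(x))=E(x).$$

It is an edge with constant $2A$. The Appendix shows that shearing cannot hide roughness.

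**Lemma 7.1** *For $0\le\sigma\le\sigma_0$, $\ S_M(E)\le C\,S_M(G_\sigma)$.*

**Lemma 7.2** $\ D_M(E)\le C+C\sum_{j\le4M}\sum_{\mu\in\mathcal M_j}|\theta_\mu(u_E)|^p$.

*Proof.* We may assume $4M\ge j_0$. Let $\eta$ be a Schwartz function of integral one with spectrum in $|\omega|\le1/(2C_0)$, and put $\eta_M=2^{4M}\eta(2^{4M}\cdot)$. Curvelets with $j>4M$ have no frequencies in $|\xi|\le2^{4M}/C_0$. By (2.2), the rest of the curvelet series of $u_E$ converges absolutely in $L_1$. Therefore

$$\eta_M*G_\sigma=\sum_{j\le4M}\sum_{\mu\in\mathcal M_j}\theta_\mu(u_E)\;\eta_M*\mathcal R_\sigma\gamma_\mu .$$

The function $\mathcal R_\sigma\gamma_\mu$ vanishes unless the line through $(1,\sigma)$ meets the spectrum of $\gamma_\mu$. This restricts $\sigma$ to a set $\Sigma_\mu\subset[0,\sigma_0]$ of measure at most $C2^{-(1-\alpha)j}$.

For $\sigma\in\Sigma_\mu$, the vector $2^jU_J^{-T}(1,\sigma)$ has length comparable to one. Taking Fourier transforms, we see that $\eta_M*\mathcal R_\sigma\gamma_\mu$ is a translate of $\lambda_j^{-1}2^jb(2^jt)$, with $b$ in a bounded subset of the Schwartz class. Thus

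$$\sum_{m\ge0}d_m(\eta_M*\mathcal R_\sigma\gamma_\mu)\le C(\lambda_j^{-1}2^j)^p\,2^{-j}\sum_m2^{smp}\min(1,2^{3p(j-m)})\le C2^{(1-\alpha)j}.$$

Next, $\|G_\sigma-\eta_M*G_\sigma\|_{L_\infty}\le C2^{-4M}$, and the differences of $G_\sigma$ are supported in a fixed interval. This error therefore contributes at most $C\sum_{m\le2M}2^{(sm-4M)p}\le C$ to $D_{2M}(G_\sigma)$. Lemmas 5.1 and 7.1 and the $p$-triangle inequality give

$$D_M(E)\le CD_{2M}(G_\sigma)\le C+C\sum_{j\le4M}\sum_{\mu\in\mathcal M_j}|\theta_\mu(u_E)|^p\,2^{(1-\alpha)j}\,1_{\Sigma_\mu}(\sigma).$$

Averaging over $\sigma\in[0,\sigma_0]$ proves the lemma. ∎

### 7.2 Proof of Theorem 2.1(b)

Intensities are uniformly Hölder continuous, since $s>1$. Let $\tilde E$ be a mollification of $E$ at a small fixed scale. Then $|g_1|\ge1/(2A)$ on the support of $u_E-u_{\tilde E}$.

Choose a smooth $\Phi$ with $\Phi(0)=0$ and $\Phi(t)=1/t$ for $|t|\ge1/(2A)$. Composition with a smooth function vanishing at zero preserves bounded subsets of $B^s_{2,\infty}\cap L_\infty$ [1, Theorem 2.87]. So $\Phi(g_1)$ is an intensity, for a larger $A$. With $\tilde f=g_0+g_11_{B_{\tilde E}}$,

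$$u_E=u_{\tilde E}+\Phi(g_1)\,(f-\tilde f).$$

Since $\tilde E$ is smooth, part (a) bounds $\theta(u_{\tilde E})$ and $\theta(\tilde f)$ in $w\ell_p$. Theorem 4.2, applied to $\Phi(g_1)$, then gives

$$\theta(u_E)=T\theta(f)+\rho,\qquad\|\rho\|_{w\ell_p}\le C .$$

Consider the sum in Lemma 7.2. The far indices contribute at most $C$. There are at most $C2^{8M}$ near indices, so $\rho$ contributes at most $CM$ on them. Finally, $T$ is bounded on $\ell_p$ and shifts scales by at most $C$. By (2.2), the contribution of $T\theta(f)$ is thus at most

$$C\sum_{j\le4M+C}\sum_{\mu\in\mathcal M_j}|\theta_\mu(f)|^p\le C+C\sum_{n\le C2^{8M}}|\theta|_{(n)}^p\le C+C\sum_{n\le2^{8M}}|\theta|^p_{(n)} .$$

The last step uses the monotonicity of $|\theta|_{(n)}$. ∎

## 8 Arbitrary Frames

In this section $s=(2+r)/(2-r)$, so that $p=1-r/2\ge r$.

### 8.1 Proof of Theorem 1.5(a)

Since $|\Delta^3_tE|\le4At$, the edges of an object in $\mathcal F_r(A)$ obey

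$$d_m(E)\le C\,2^{m(2-p)}\,2^{-m(p-r)}\,2^{-2mr}=C .$$

Now apply Theorem 2.1(a) to an $\alpha$-curvelet frame with $\alpha=1/s$. ∎

### 8.2 Proof of Theorem 1.5(b)

We show that a frame which is efficient for discs must spread a typical small tooth over many coefficients.

Suppose that $\sup_{\mathcal F_r(A)}t_n(f)=o(n^{-s})$. Passing to real and imaginary parts and rescaling, we may assume that the $\phi_i$ are real and that

$$c_0\|v\|_{L_2}^2\le\sum_i\langle v,\phi_i\rangle^2\le\|v\|^2_{L_2}$$

for real $v$. In particular $\|\phi_i\|_{L_2}\le1$.

Fix a smooth nonzero $\beta\ge0$ supported in $[0,1]$. Let $w$ be the reciprocal of a large integer, and consider the tooth $\mathcal T=\{0<y<w\beta(x/w)\}$, of area $|\mathcal T|\asymp w^2$. Put

$$\psi_i(z)=\frac1{|\mathcal T|}\int_{\mathcal T+z}\phi_i,\qquad n=\lceil w^{-\alpha}\rceil,\qquad\tau^2=n/w .$$

Then $\|\psi_i\|_{L_2}\le1$. Let $\psi_i^\flat$ be the restriction of $\psi_i$ to the set $\{|\psi_i|\le\tau\}\cap[-3,3]^2$.

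**Testing on circles.** Let $\delta=\Lambda w$, where $\Lambda$ is a large constant. Let $v$ equal $1$ on $1<|z|<1+\delta$, equal $-1$ on $1-\delta<|z|<1$, and vanish elsewhere. It is a combination of the indicators of three discs. A smooth partition of unity shows that its translates $v_a=v(\cdot-a)$, $|a|\le1$, belong to $\mathcal F_r(A)$ for $A\ge A_0$.

We have $\|v\|_{L_2}^2=4\pi\delta$. The Bessel function bounds $|J_0(t)|+|J_0'(t)|\le C(1+t)^{-1/2}$ give

$$|\hat v(\xi)|\le C\min\big(\delta(1+|\xi|)^{-1/2},\ \delta^2(1+|\xi|)^{1/2}\big)\le C\delta^{3/2}. \tag{8.1}$$

For small $w$ we have $t_n(v_a)\le w$. So the vector of the $n$ largest coefficients $\langle v_a,\phi_i\rangle$ has squared length at least $(4\pi c_0\Lambda-1)w$. We modify this vector twice.

- Replacing $\phi_i$ by $\psi_i$ changes it by at most $\|v-v*|\mathcal T|^{-1}1_{\mathcal T}\|_{L_2}\le C\sqrt w$, where $C$ does not depend on $\Lambda$.
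- Replacing $\psi_i$ by $\psi_i^\flat$ changes each entry by at most $\int_{|\psi_i|>\tau}|\psi_i|\le1/\tau$. So it changes the vector by at most $\sqrt n/\tau=\sqrt w$.

For a suitable fixed $\Lambda$, it follows that $\sum_i\langle v_a,\psi_i^\flat\rangle^2\ge w$ for all $|a|\le1$. Integrate in $a$, and use Plancherel's formula with (8.1). This gives

$$\sum_i\int_{[-3,3]^2}\min(\psi_i^2,\tau^2)\ge\sum_i\|\psi_i^\flat\|^2_{L_2}\ge c\,w^{-2}.$$

By averaging over $x_0\in[-3,-3+w]$ and $y_0\in[-3,3]$, we find a row of points $z_l=(x_0+lw,y_0)$, $0\le l<6/w$, with

$$\sum_{i,l}\min(\psi_i(z_l)^2,\tau^2)\ge cw^{-3}.$$

Put $b_{il}=\langle1_{\mathcal T+z_l},\phi_i\rangle$ and $\epsilon=|\mathcal T|\tau$, so that $\epsilon^2\asymp w^{3-\alpha}$. The teeth $\mathcal T+z_l$ are disjoint. Hence

$$\sum_{i,l}\min(b_{il}^2,\epsilon^2)\ge cw,\qquad\sum_lb_{il}^2\le|\mathcal T|\quad\text{for each }i. \tag{8.2}$$

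**A random row of teeth.** Let $\varrho=c_1w^r$, where $c_1\le1$ is a small constant. Let the $X_l$ be independent, equal to $\pm1$ with probability $\varrho/2$ each, and equal to $0$ otherwise. Define

$$f=\sum_lX_l1_{\mathcal T+z_l},\qquad\Xi=\sum_i\min(\langle f,\phi_i\rangle^2,\epsilon^2).$$

For $0\le t\le1/\epsilon$, put $V_i(t)=\varrho\sum_l(1-\cos tb_{il})$. By (8.2), $V_i(t)\le Cw^{r+\alpha-1}$. This is at most $1$ for small $w$, because $r+\alpha-1=r^2/(2+r)>0$. By independence,

$$1-\mathbb E\cos(t\langle f,\phi_i\rangle)=1-\prod_l\big(1-\varrho(1-\cos tb_{il})\big)\ge1-e^{-V_i(t)}\ge V_i(t)/2 .$$

The mean of $1-\cos tb$ over $t\in[0,1/\epsilon]$ is comparable to $\min(b^2/\epsilon^2,1)$. Averaging in $t$ and summing in $i$ therefore gives $\mathbb E\,\Xi\ge c\varrho w$, with $c$ independent of $c_1$.

Let $\nu$ be the number of nonzero $X_l$. Then $\Xi\le\nu|\mathcal T|$, and $\mathbb E\nu^2\le C(\varrho/w)^2$ for small $w$. So the event $\nu>w^{r-1}$ contributes at most $Cc_1\varrho w$ to $\mathbb E\,\Xi$. After fixing $c_1$ small enough, we obtain a realization with

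$$\nu\le w^{r-1},\qquad\Xi\ge c\,w^{1+r}.$$

This $f$ is a vertical translate of $1_{B_{E_+}}-1_{B_{E_-}}$, where $E_\pm$ carries the teeth with $X_l=\pm1$. It is unchanged by a fixed smooth cutoff. The edges $E_\pm$ are uniformly Lipschitz, and

$$\int|\Delta_t^3E_\pm|^r\le C\nu\,w^{1+r}\min(1,(t/w)^{3r})\le Ct^{2r},$$

with $C$ independent of the frame. Thus $f\in\mathcal F_r(A)$ for $A\ge A_0(r)$.

**Conclusion.** For every $N$ we have $\Xi\le N\epsilon^2+t_N(f)$. Take $N=\lfloor\Xi/(2\epsilon^2)\rfloor$. Then $N\ge cw^{r+\alpha-2}$, which tends to infinity as $w\to0$, and $t_N(f)\ge\Xi/2$. Since $s(r+\alpha-2)=-1-r$, we get $N^st_N(f)\ge c$. This contradicts our assumption. ∎

## 9 Discussion

Among Lipschitz graphs with a nonvanishing jump, the numbers $d_m$ decide whether the curvelet coefficients decay like $n^{-3/2}$ up to logarithms. The threshold $2/3$ cannot be lowered by changing the frame.

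These results have three limits. First, Theorem 1.2 controls a weak $\ell_{2/3}$ quantity while Theorem 1.4 uses a strong one, so a logarithmic gap separates them. We make no claim that our powers of $\log n$ are the smallest possible. Second, Theorems 1.4 and 1.5(b) concern the frame coefficients, which are what thresholding uses. They do not address approximation with freely chosen coefficients in a redundant dictionary. Third, we do not treat edges which cannot be assembled from finitely many Lipschitz graphs.

## 10 Appendix

**Proof of Lemma 5.1.** Let $I\in\mathcal I_m$ and $w=|I|$. For $x\in I$, the points $x,\dots,x+3w$ lie in $I^*$, so $|\Delta_w^3E(x)|\le8h_I$. Since $1-sp=p-1$, this gives the first inequality.

For the second, the levels $m<2$ contribute at most $C$. Let $2\le m\le M$ and $a\in[x_I-5w,x_I-4w]$, so that $[a,a+16w]\supset I^*$. For $i\ge m-3$, let $Q_i$ be the piecewise quadratic interpolant of $E$ on this interval, with nodes in $a+2^{-i}\mathbb Z$ and pieces of length $2^{1-i}$. Then $Q_{m-3}$ is a single quadratic, and $|E-Q_{2M}|\le C4^{-M}$.

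On a piece of $Q_{i-1}$, the function $Q_i-Q_{i-1}$ depends linearly on five consecutive values of $E$. It vanishes when their two third differences vanish, so it is bounded by a constant times the larger of the two. Therefore

$$h_I^p\le C4^{-Mp}+C\sum_{i=m-2}^{2M}\ \sum_{x\in(a+2^{-i}\mathbb Z)\cap[a,a+16w]}|\Delta^3_{2^{-i}}E(x)|^p .$$

The average of the inner sum over $a$ is at most $C2^i\int_{|x-x_I|\le12w}|\Delta^3_{2^{-i}}E|^p$. At most $C2^m$ intervals of $\mathcal I_m$ have $h_I\ne0$. Summing over them gives

$$\sum_{I\in\mathcal I_m}h_I^p|I|^{p-1}\le C2^{(sm-2M)p}+C\sum_{i=m-2}^{2M}2^{-(i-m)(1-p)}d_i(E).$$

Now sum over $m\le M$, using $s\le2$ and $p<1$. ∎

**Proof of Lemma 7.1.** Write $G=G_\sigma$ and $t(x)=x+\sigma E(x)$. The level $m=0$ contributes at most $C$ to $S_M(E)$. For $I\in\mathcal I_m$ with $m\ge1$, let $K\in\mathcal I_{m-1}$ contain $t(x_I)$. If $\sigma A\le1/2$, then $t(I^*)\subset K^*$, and each $K$ arises from boundedly many $I$.

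Let $P$ be the quadratic $P_K$ associated with $G$. On $K^*$ we have $|P'|\le C$ and $|P''|\le C/|K|$. For small $\sigma_0$, the relation $Y(t-\sigma P(t))=P(t)$, $t\in K^*$, therefore defines a smooth function $Y$, with

$$Y'=\frac{P'}{1-\sigma P'},\qquad Y''=\frac{P''}{(1-\sigma P')^3},\qquad Y'''=\frac{3\sigma(P'')^2}{(1-\sigma P')^5}.$$

Let $Z$ be a quadratic Taylor polynomial of $Y$. Then $|Y-Z|\le C(P'')^2|K|^3$ on the domain of $Y$, and $|Z'|\le C$ within distance $C|K|$ of that domain.

For $x\in I^*$, put $t=t(x)$ and $x'=t-\sigma P(t)$. Then $E(x)=G(t)$, $Y(x')=P(t)$ and $|x-x'|\le h_K(G)$. Hence

$$h_I(E)\le\sup_{I^*}|E-Z|\le Ch_K(G)+C(P'')^2|K|^3 .$$

Put $\delta_{K'}=h_{K'}(G)|K'|^{-2}$, which is at most $C/|K'|$. By (5.1),

$$(P'')^2\le C\sum_{K'\supseteq K}\delta_{K'}\sum_{K''\supseteq K'}\delta_{K''}\le C\sum_{K'\supseteq K}h_{K'}(G)|K'|^{-3}.$$

It follows that

$$h_I(E)^p\le C\sum_{K'\supseteq K}h_{K'}(G)^p\,(|K|/|K'|)^{3p}.$$

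Multiply by $|I|^{p-1}$ and sum over $I$. Each $K'$ has $2^i$ descendants of generation $i$. So the term $h_{K'}(G)^p|K'|^{p-1}$ receives a weight of at most $C\sum_{i\ge0}2^{i(2-4p)}$, which is finite because $p>1/2$. ∎
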